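# EXACT INTEGRAL FORMULAS FOR SUBGRADIENTS OF NONCONVEX SUPREMUM FUNCTIONS AND THE DIMENSION OF THE INDEX SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the supremum of uniformly Lipschitzian functions on a separable Asplund space. The index set is compact and metrizable, and the values at the reference point are upper semicontinuous in the index. Every regular subgradient of the supremum is represented, with no closure operation, as an integral over the active indices that refines Clarke's formula. At indices where the difference quotients are equicontinuous in the index, the integrand is a convex combination of at most $d+1$ limiting subgradients, where $d$ is the covering dimension of the active set. At such indices it is a single limiting subgradient outside a null set of any prescribed finite measure. For every index set of dimension $d\ge1$, piecewise linear data on a Hilbert space show that $d$ subgradients do not suffice, so the rule characterizes covering dimension. The resulting optimality conditions for infinite programs can reject nonoptimal points that no upper estimate of the limiting subdifferential of the supremum can reject.

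## 1 Introduction

We are concerned with multiplier rules for the problem

$$\begin{cases}\text{minimize }\varphi(x)\text{ subject to}\\ f_t(x)\le 0\text{ for all }t\in T,\quad x\in\Omega,\end{cases}\tag{1.1}$$

where $\Omega$ is a convex subset of a Banach space $X$, the functions are Lipschitzian, and $T$ is a compact metrizable space. Semi-infinite programs (SIP) have this form, as do problems in function spaces with pointwise state constraints. Their first-order analysis at a point $\bar x$ rests on the *supremum function* and the *active index set*

$$f(x):=\sup\{f_t(x)\mid t\in T\},\qquad T(\bar x):=\{t\in T\mid f_t(\bar x)=f(\bar x)\}.\tag{1.2}$$

For continuous convex functions that are upper semicontinuous (u.s.c.) in $t$, Ioffe and Levin [7] obtained the exact formula

$$\partial f(\bar x)=\bigcup_{\mu\in P(T(\bar x))}\int\partial f_t(\bar x)\,d\mu(t),\tag{1.3}$$

where $P(S)$ is the set of Borel probability measures on $S$. Clarke [1, Theorem 2.8.2] extended the inclusion "$\subset$" to generalized gradients of uniformly Lipschitzian data. His integrand is a convex set $\bar\partial^{[T]}f_t(\bar x)$, recalled in (2.2).

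For finite $T$, the smaller and nonconvex limiting subdifferentials $\partial f_t(\bar x)$ can be used instead [9]. Mordukhovich and Nghia [10] set out to retain this advantage for infinitely many constraints. In Asplund spaces, for arbitrary $T$ and under an outer stability condition, they proved that

$$\partial f(\bar x)\subset\mathrm{cl}^*\bigcup_\lambda\ \sum_{t\in T(\bar x)}\lambda_t\,\partial f_t(\bar x),\tag{1.4}$$

where $\lambda$ runs over finitely supported probability vectors. They removed the closure under further hypotheses that include a closedness assumption. Pérez-Aros [13] extended estimates with closures to lower semicontinuous data. Other multiplier rules are given in [11] and, in finite dimensions, in [12].

The closure in (1.4) can erase the nonconvexity entirely. Suppose that $T(\bar x)$ has no isolated points and that $t\mapsto\partial f_t(\bar x)$ is weak* inner semicontinuous on it. Then subgradients with a common index can be approximated by subgradients with distinct indices, and the right-hand side of (1.4) is convex. This raises the question of whether a formula like (1.3) holds with limiting subgradients, *with neither closure nor convexification*.

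There is a topological obstruction. Let $X$ be the Hilbert space of functions $x\in W^{1,2}_{\rm loc}(\mathbb R)$ with $x(t+1)=-x(t)$, let $T=\mathbb R/\mathbb Z$, and let $f_t(x)=-|x(t)|$. Every $x\in X$ has a zero, so $f\equiv0$. The limiting subgradients of $f_t$ at the origin are $u\mapsto\pm u(t)$. No integral of them with respect to a probability measure is zero, since no nonzero signed measure on $[0,1)$ annihilates $X$.

We determine the exact size of this obstruction. Let $X$ be separable and Asplund, let the $f_t$ be uniformly Lipschitzian around $\bar x$, and let $t\mapsto f_t(\bar x)$ be u.s.c. If the difference quotients of the data are equicontinuous in $t$ at the active indices (Definition 2.1), we prove that the regular subdifferential satisfies

$$\widehat\partial f(\bar x)\subset\bigcup_{\mu\in P(T(\bar x))}\int\mathrm{co}_{d+1}\,\partial f_t(\bar x)\,d\mu(t),\qquad d:=\dim T(\bar x).\tag{1.5}$$

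Here $\dim$ is the covering dimension, and $\mathrm{co}_k$ denotes convex combinations of at most $k$ points. Under these assumptions:

- No convexification occurs if $T(\bar x)$ is totally disconnected.
- If $T\subset\mathbb R$, convexification occurs only at atoms of $\mu$.
- For any $T$, it can be confined to a null set of a finite measure chosen in advance.

If equicontinuity holds only at some active indices, the conclusions hold at those indices, and Clarke's set is used at the others (Theorem 4.1). For every $T$, the number $\dim T+1$ cannot be lowered in infinite-dimensional Hilbert spaces (Theorem 4.3).

Formula (1.5) concerns regular subgradients, which are the ones produced by Fermat's rule. It fails for the larger set $\partial f(\bar x)$. For this reason it gives optimality conditions that cannot be derived from any estimate of $\partial f(\bar x)$; see Example 5.3.

The convexifying effect of weak limits is well known for pointwise constraints in Lebesgue spaces [8]. The closest result in spirit that we know is due to Harder and Wachsmuth [4], who showed that pointwise M-stationarity nevertheless holds for a class of complementarity problems in such spaces. There the underlying measure is fixed. Here it is an unknown, and the topology of $T$ affects the answer.

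Section 2 collects the assumptions and background. Section 3 proves the central existence theorem for zero-dimensional index sets. Section 4 derives the integral formula and shows that it is sharp. Section 5 gives Fritz John and Karush-Kuhn-Tucker (KKT) conditions. Two technical lemmas are proved in Section 6.

We write $\mathbb B$ and $\mathbb B^*$ for the closed unit balls of $X$ and $X^*$, and $\mathrm{cl}^*$ for the weak* closure. The symbol $\operatorname{Lim\,sup}$ denotes the set of weak* limits along sequences. We put $\mathrm{co}_\infty:=\mathrm{cl}^*\mathrm{co}$. The indicator function of $\Omega$ is $\delta(\cdot;\Omega)$, and $N(\bar x;\Omega)$ is the normal cone of convex analysis.

## 2 Standing Assumptions and Preliminaries

Throughout, $X\ne\{0\}$ is a *separable Asplund space*, that is, a Banach space with separable dual. The norm and weak* topologies of $X^*$ then have the same Borel sets, and bounded Borel maps into $X^*$ are Bochner integrable for finite measures.

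The *regular subdifferential* of a function $\varphi$ finite at $\bar x$ is

$$\widehat\partial\varphi(\bar x):=\Big\{x^*\in X^*\ \Big|\ \liminf_{x\to\bar x}\frac{\varphi(x)-\varphi(\bar x)-\langle x^*,x-\bar x\rangle}{\|x-\bar x\|}\ge0\Big\}.$$

If $\varphi$ is Lipschitzian around $\bar x$, its *limiting subdifferential* $\partial\varphi(\bar x):=\operatorname{Lim\,sup}_{x\to\bar x}\widehat\partial\varphi(x)$ is nonempty. Its *generalized gradient* is $\bar\partial\varphi(\bar x)=\mathrm{cl}^*\mathrm{co}\,\partial\varphi(\bar x)$, with support function $\varphi^\circ(\bar x;\cdot)$; see [1, 9].

We use the *fuzzy sum rule* [9, Theorem 2.33]. Let $\varphi_1$ be Lipschitzian, let $\varphi_2$ be lower semicontinuous, and let $\varphi_1+\varphi_2$ have a finite local minimum at $x$. Then for every $\eta>0$ there are $x_i\in x+\eta\mathbb B$ and $x_i^*\in\widehat\partial\varphi_i(x_i)$ with $\|x_1^*+x_2^*\|\le\eta$.

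The following is assumed of the family in (1.2).

**(H)** *The space $T$ is nonempty, compact and metrizable. The real-valued functions $f_t$ are Lipschitzian of a common rank $L>0$ on a fixed ball around $\bar x$. The function $t\mapsto f_t(\bar x)$ is u.s.c.*

Thus $T(\bar x)$ is nonempty and compact. All our statements are local, so we extend each $f_t$ from the ball and suppose that it has rank $L$ on $X$. Define

$$q_{t,\tau}(u):=\frac{f_t(\bar x+\tau u)-f_t(\bar x)}{\tau},\qquad \tau>0,\ u\in X,\tag{2.1}$$

$$\bar\partial^{[T]}f_t(\bar x):=\mathrm{cl}^*\mathrm{co}\ \operatorname*{Lim\,sup}_{s\to t,\ x\to\bar x}\bar\partial f_s(x),\tag{2.2}$$

where $s=t$ and $x=\bar x$ are allowed.

**Definition 2.1 (equicontinuity indices).** *We call $t\in T$ an* EQUICONTINUITY INDEX *if*

$$\lim_{s\to t,\ \tau\downarrow0}\big[q_{s,\tau}(u)-q_{t,\tau}(u)\big]=0\quad\text{for every }u\in X.$$

This condition only compares neighboring functions. It requires no regularity or directional differentiability of $f_t$ itself.

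**Proposition 2.2 (sufficient conditions for equicontinuity).** *Each of the following conditions makes $t$ an equicontinuity index.*

**(i)** *The point $t$ is isolated in $T$.*

**(ii)** *On some closed neighborhood $U$ of $t$, the functions $s\mapsto f_s(x)$ are continuous for $x$ near $\bar x$. Moreover, for every $u\in X$ and $\tau_k\downarrow0$, the functions $s\mapsto q_{s,\tau_k}(u)$ have a subsequence converging uniformly on $U$.*

**(iii)** *Near $(t,\bar x)$ we have $f_s(x)=f_s(\bar x)+h\big(G(s,x)-G(s,\bar x)\big)$, where $G$ takes values in a Banach space, $G$ and $\nabla_xG$ are jointly continuous, and $h$ is Lipschitzian.*

**(iv)** *We have $f_s(x)=\max_i\min_{j\in J_i}g_j(s,x)$ for finitely many functions $g_j$, with $g_j$ and $\nabla_xg_j$ jointly continuous. Each difference $g_j(s,\bar x)-g_l(s,\bar x)$ has constant sign (positive, negative or zero) for $s$ near $t$.*

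**Proof.** Case (i) is trivial. In case (ii), take $s_k\to t$ and $\tau_k\downarrow0$. Along a subsequence the quotients converge uniformly to a continuous function of $s$, so $q_{s_k,\tau_k}(u)-q_{t,\tau_k}(u)\to0$ along it. This excludes failure of Definition 2.1.

In case (iii), the difference $|q_{s,\tau}(u)-q_{t,\tau}(u)|$ is bounded by a constant times

$$\max_{0\le\theta\le\tau}\|\nabla_xG(s,\bar x+\theta u)-\nabla_xG(t,\bar x+\theta u)\|,$$

which tends to zero.

In case (iv), put $J:=\{j\mid g_j(t,\bar x)=f_t(\bar x)\}$. Near $(t,\bar x)$, every other $g_j$ stays strictly above or strictly below all those indexed by $J$. Hence $f_s(x)=h\big((g_j(s,x))_{j\in J}\big)$ there, for a fixed max-min function $h$. The numbers $g_j(s,\bar x)$, $j\in J$, all equal $f_s(\bar x)$, so (iii) applies. $\triangle$

Case (ii) covers data that are continuous in $t$ and directionally differentiable at $\bar x$ uniformly in $t$. It also covers data for which the map $x\mapsto(f_t(x))_{t\in T}$ into $C(T)$ is strictly Lipschitzian at $\bar x$ in the sense of [9].

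The *covering dimension* $\dim S$ of a nonempty separable metrizable space is the least $d$ such that every finite open cover has a finite open refinement with no point in more than $d+1$ members. It is $\infty$ if no such $d$ exists, and it does not increase on passing to subspaces. We need three classical facts about a compact metrizable space $S$.

**(D1)** $\dim S=0$ if and only if $S$ is totally disconnected. In this case the clopen (closed and open) sets form a countable base [3, Chapter 1].

**(D2)** If $S_1\subset S$ is empty or zero-dimensional, then $S$ has a countable base of open sets whose boundaries miss $S_1$ [3, Section 1.2].

**(D3)** If $\dim S\ge k\ge1$, then some continuous map from a closed subset of $S$ into the unit sphere of $\mathbb R^k$ has no continuous sphere-valued extension to $S$ [5, Theorem VI.4].

Finally, we use *disintegration*. Let $\kappa\colon Z\to S$ be a continuous map of compact metrizable spaces, and let $\mu$ be the image of $\tilde\mu\in P(Z)$. Then $\tilde\mu=\int\tilde\mu_t\,d\mu(t)$ for a Borel family $\tilde\mu_t\in P(Z)$ such that $\tilde\mu_t(\kappa^{-1}(t))=1$ for $\mu$-a.e. $t$.

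## 3 Multipliers over Zero-Dimensional Index Sets

This section treats a global problem, which will later be applied to limits of difference quotients. Let $\mathcal L$ be the set of functions on $X$ of Lipschitz rank $L$ that vanish at the origin. It is compact and metrizable in the topology of pointwise convergence, and convergence in it is uniform on compact sets.

Fix nonzero finite-dimensional subspaces $F_1\subset F_2\subset\cdots$ with dense union in $X$, and put $B_n:=F_n\cap\mathbb B$.

**Definition 3.1 (critical slopes).** *Let $v\in X^*$ and $n\in\mathbb N$. We say that $\psi\in\mathcal L$* DESCENDS *for $(v,n)$ if for all $u\in X$ and $r>0$ there is $w\in B_n$ with*

$$\psi(u+rw)\le\psi(u)+r\Big(\langle v,w\rangle-\frac1n\Big).\tag{3.1}$$

*We call $v$ a* CRITICAL SLOPE *of $\psi$ if there is no $n$ such that $\psi$ descends for $(v,n)$.*

Lemma 6.1 will identify critical slopes as limiting subgradients. The next proof uses a minimal convex set and nested slices, tools familiar from the geometry of Banach spaces [14]. Zero-dimensionality enters when descent directions are patched together without being averaged.

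**Theorem 3.2 (integrals of critical slopes).** *Let $Z$ be a zero-dimensional compact metrizable space, and let $\zeta\mapsto\psi_\zeta$ be a continuous map from $Z$ into $\mathcal L$. Let $C\subset X$ be a convex cone containing the origin, and let $x^*\in X^*$ satisfy*

$$\max_{\zeta\in Z}\psi_\zeta(u)\ge\langle x^*,u\rangle\quad\text{for all }u\in C.\tag{3.2}$$

*Then there are $\mu\in P(Z)$ and a Borel map $\xi\colon Z\to L\mathbb B^*$ such that $\xi(\zeta)$ is a critical slope of $\psi_\zeta$ for $\mu$-a.e. $\zeta$, and*

$$\Big\langle\int\xi\,d\mu,u\Big\rangle\ge\langle x^*,u\rangle\quad\text{for all }u\in C.\tag{3.3}$$

**Proof.** Let $E$ be the vector space of locally constant maps $e=(b,z)\colon Z\to\mathbb R\times X$, and put

$$\Psi(e):=\max_{\zeta\in Z}\big[b(\zeta)+\psi_\zeta(z(\zeta))\big].$$

Give $L\mathbb B^*$ its weak* topology, and let $\mathcal M:=P(Z\times L\mathbb B^*)$. This set is convex and compact for weak convergence of measures. For $\gamma\in\mathcal M$, let $\mu_\gamma$ be its marginal on $Z$, and let $\xi_\gamma(\zeta)\in L\mathbb B^*$ be the barycenter of its conditional measure over $\zeta$. The pairing

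$$\langle\gamma,e\rangle:=\int\big[b(\zeta)+\langle y^*,z(\zeta)\rangle\big]\,d\gamma(\zeta,y^*)=\int\big[b+\langle\xi_\gamma,z\rangle\big]\,d\mu_\gamma$$

is continuous and affine in $\gamma$. Adding a constant to $b$ adds that constant to both $\Psi(e)$ and $\langle\gamma,e\rangle$.

Call a closed convex set $K\subset\mathcal M$ *admissible* if for every $e\in E$ there is $\gamma\in K$ with $\langle\gamma,e\rangle\le\Psi(e)$.

*Step 1: a minimal admissible set.* Let $\mathcal M_0$ be the closed convex set of all $\gamma$ for which $(\mu_\gamma,\xi_\gamma)$ satisfies (3.3). We show that it is admissible.

Fix $e=(b,z)$. Given $u\in C$, choose $\zeta$ with $\psi_\zeta(u)\ge\langle x^*,u\rangle$. Then choose $y^*\in L\mathbb B^*$ with

$$\langle y^*,u-z(\zeta)\rangle=L\|u-z(\zeta)\|\ge\psi_\zeta(u)-\psi_\zeta(z(\zeta)).$$

The unit mass $\gamma$ at $(\zeta,y^*)$ satisfies

$$\langle\gamma,(0,u)\rangle-\langle x^*,u\rangle-\langle\gamma,e\rangle\ge-\Psi(e).\tag{3.4}$$

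The left-hand side is continuous and affine in each of $\gamma$ and $u$, and $\mathcal M$ is compact. By the minimax theorem [15], a single $\gamma$ satisfies (3.4) for all $u\in C$. Since $C$ is a cone, $\gamma\in\mathcal M_0$. Taking $u=0$ gives $\langle\gamma,e\rangle\le\Psi(e)$.

By compactness, the intersection of a chain of admissible sets is admissible. Zorn's lemma therefore gives a minimal admissible set $K\subset\mathcal M_0$, which we fix.

*Step 2: a consequence of minimality.* Let $e_0\in E$ satisfy $\min_{\gamma\in K}\langle\gamma,e_0\rangle=0$, and let $\eta>0$. We claim that there are $e\in E$ and $\theta>0$ with

$$\Psi(e)=0\quad\text{and}\quad\langle\gamma,e\rangle\ge\theta\big(\langle\gamma,e_0\rangle-\eta\big)\ \text{ for all }\gamma\in K.\tag{3.5}$$

The set $\{\gamma\in K\mid\langle\gamma,e_0\rangle\ge\eta\}$ is a proper closed convex subset of $K$, possibly empty, so it is not admissible. Hence $\langle\gamma,e\rangle>\Psi(e)$ on this set for some $e\in E$. Adding a constant, we arrange that $\Psi(e)=0$. The compact convex set

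$$\big\{\big(\langle\gamma,e_0\rangle-\eta,\ \langle\gamma,e\rangle\big)\ \big|\ \gamma\in K\big\}\subset\mathbb R^2$$

then misses the closed quadrant $[0,\infty)\times(-\infty,0]$. Strong separation gives $c_0,c_1\ge0$ with

$$c_1\langle\gamma,e\rangle>c_0\big(\langle\gamma,e_0\rangle-\eta\big)\quad\text{for all }\gamma\in K.$$

Since $K$ is compact, this remains true after increasing $c_0$ and $c_1$ slightly, so we may take both positive. Then $\theta:=c_0/c_1$ gives (3.5).

*Step 3: improving a slice.* A *slice* is a nonempty set of the form $\{\gamma\in K\mid\langle\gamma,e_0\rangle<\alpha\}$ with $e_0\in E$ and $\alpha\in\mathbb R$. In particular, $K$ is a slice.

For $v\in X^*$ and $n\in\mathbb N$, let $A=A(v,n)$ be the set of $\zeta$ such that $\psi_\zeta$ descends for $(v,n)$. It is closed because $B_n$ is compact and $\zeta\mapsto\psi_\zeta$ is continuous. Put $M:=L+\|v\|$. For a Borel set $O\subset Z$ define

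$$G_{v,n,O}(\gamma):=\int_{O\cap A}\Big(\frac1n-\|\xi_\gamma-v\|\Big)d\mu_\gamma-M\mu_\gamma(O\setminus A),$$

and note that $G_{v,n,O}\ge-M$.

We claim that *if $O$ is clopen and $\varepsilon>0$, then every slice contains the closure of a slice on which $G_{v,n,O}\le\varepsilon$.*

Write the given slice as $\{\gamma\in K\mid\langle\gamma,e_0\rangle<\alpha\}$, normalized so that $\min_K\langle\cdot,e_0\rangle=0$ and hence $\alpha>0$. Choose $r,\eta>0$ with

$$rM<\alpha/2,\qquad 3\eta<\min\{\alpha/2,\ r\varepsilon\}.$$

Take $e=(b,z)$ and $\theta$ from (3.5). For each $\zeta\in O\cap A$, apply (3.1) at the point $z(\zeta)$ with step $\theta r$. Since $\Psi(e)=0$, we get $w\in B_n$ with

$$b(\zeta)+\theta r\Big(\frac1n-\langle v,w\rangle\Big)+\psi_\zeta\big(z(\zeta)+\theta rw\big)\le0.$$

With $w$ fixed, the left-hand side stays below $\theta\eta$ on a clopen neighborhood of $\zeta$ contained in $O$. Cover the compact set $O\cap A$ by finitely many such neighborhoods and make them disjoint. This yields a clopen set $O'$ with $O\cap A\subset O'\subset O$ and a locally constant map $w\colon O'\to B_n$. Define $e_1\in E$ by

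$$e_1:=\Big(\frac1n-\langle v,w\rangle,\ w\Big)\ \text{ on }O',\qquad e_1:=0\ \text{ on }Z\setminus O'.$$

By construction, $\Psi(e+\theta re_1)\le\theta\eta$. Since $K$ is admissible, some $\gamma\in K$ satisfies $\langle\gamma,e+\theta re_1\rangle\le\theta\eta$. By (3.5), it also satisfies $\langle\gamma,e_0+re_1\rangle\le2\eta$. Therefore

$$K':=\{\gamma\in K\mid\langle\gamma,e_0+re_1\rangle<3\eta\}$$

is a slice. For every $\gamma\in\mathcal M$ we have

$$\langle\gamma,e_1\rangle=\int_{O'}\Big(\frac1n+\langle\xi_\gamma-v,w\rangle\Big)d\mu_\gamma\ge G_{v,n,O}(\gamma),$$

because the integrand is at least $1/n-\|\xi_\gamma-v\|\ge-M$. Hence on the closure of $K'$,

$$\langle\gamma,e_0\rangle+rG_{v,n,O}(\gamma)\le3\eta.$$

Since $\langle\gamma,e_0\rangle\ge0$ and $G_{v,n,O}\ge-M$, this gives both $G_{v,n,O}(\gamma)\le\varepsilon$ and $\langle\gamma,e_0\rangle\le3\eta+rM<\alpha$. The claim is proved.

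*Step 4: conclusion.* Let $Q$ be a countable norm dense subset of $X^*$. Enumerate the quadruples $(v,n,O,\varepsilon)$ with $v\in Q$, $n\in\mathbb N$, $O$ clopen and $\varepsilon>0$ rational. Apply Step 3 to them in succession, starting from $K$. We obtain a sequence of slices, each containing the closure of the next. By compactness they have a common point $\gamma$. Put $\mu:=\mu_\gamma$ and $\xi:=\xi_\gamma$. Then (3.3) holds because $K\subset\mathcal M_0$.

For $v\in Q$ and $n\in\mathbb N$, the signed measure $O\mapsto G_{v,n,O}(\gamma)$ is nonpositive on the algebra of clopen sets. This algebra generates the Borel sets, so the measure is nonpositive. Thus for $\mu$-a.e. $\zeta$,

$$\|\xi(\zeta)-v\|\ge\frac1n\quad\text{whenever }v\in Q,\ n\in\mathbb N,\ \zeta\in A(v,n).\tag{3.6}$$

Suppose that for such a point $\zeta$ the function $\psi_\zeta$ descends for $(\xi(\zeta),m)$. Take $v\in Q$ with $\|v-\xi(\zeta)\|<1/(2m)$. Then $\psi_\zeta$ descends for $(v,2m)$, which contradicts (3.6). Hence $\xi(\zeta)$ is a critical slope of $\psi_\zeta$. $\triangle$

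## 4 The Integral Formula and Covering Dimension

We now prove the main result. Formula (1.5) is the case in which $\Omega=X$ and all active indices are equicontinuity indices.

**Theorem 4.1 (exact integral formula for regular subgradients).** *Let $X$ be a separable Asplund space, let* (H) *hold, and let $\Omega$ be a convex set containing $\bar x$. Put $d:=\dim T(\bar x)$, and let $\nu$ be any finite Borel measure on $T(\bar x)$. Then there is a Borel set $S_0\subset T(\bar x)$ with $\nu(S_0)=0$ that has the following property.*

*For every $x^*\in\widehat\partial\big(f+\delta(\cdot;\Omega)\big)(\bar x)$ there are $\mu\in P(T(\bar x))$ and a bounded Borel map $\xi\colon T(\bar x)\to X^*$ such that*

$$x^*\in\int\xi(t)\,d\mu(t)+N(\bar x;\Omega)\tag{4.1}$$

*and, for $\mu$-a.e. $t$:*

**(a)** *$\xi(t)\in\bar\partial^{[T]}f_t(\bar x)$;*

**(b)** *$\xi(t)\in\mathrm{co}_{d+1}\,\partial f_t(\bar x)$ if $t$ is an equicontinuity index;*

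**(c)** *$\xi(t)\in\partial f_t(\bar x)$ if $t$ is an equicontinuity index and $t\notin S_0$.*

*If $T(\bar x)$ is homeomorphic to a subset of $\mathbb R$, then $S_0$ can be taken countable.*

**Proof.** Put $S:=T(\bar x)$ and $C:=\mathbb R_+(\Omega-\bar x)$. Let $R$ be the set of active equicontinuity indices.

We first pass to limits of difference quotients. By a diagonal argument, choose $\tau_k\downarrow0$ such that $q_{t,\tau_k}$ converges in $\mathcal L$ for all $t$ in a countable dense subset of $R$. By Definition 2.1, the sequence $q_{t,\tau_k}(u)$ is then Cauchy for every $t\in R$ and $u\in X$. Denote its limit by $\psi_t(u)$. Define the compact set

$$\Sigma:=(S\times\mathcal L)\cap\bigcap_{m\in\mathbb N}\mathrm{cl}\,\big\{(s,q_{s,\tau_k})\ \big|\ s\in T,\ k\ge m\big\},$$

and let $p\colon\Sigma\to S$ be the projection. Since $\mathcal L$ is compact, $p$ is onto. By Definition 2.1,

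$$p^{-1}(t)=\{(t,\psi_t)\}\quad\text{for }t\in R.\tag{4.2}$$

Next we show that

$$\max_{(t,\psi)\in\Sigma}\psi(u)\ge\langle x^*,u\rangle\quad\text{for all }u\in C.\tag{4.3}$$

Choose $s_k\in T$ with $f_{s_k}(\bar x+\tau_ku)\ge f(\bar x+\tau_ku)-\tau_k^2$. The Lipschitz condition gives $f_{s_k}(\bar x)\to f(\bar x)$. By upper semicontinuity, all cluster points of $(s_k)$ lie in $S$. Since $f_{s_k}(\bar x)\le f(\bar x)$, and $\bar x+\tau_ku\in\Omega$ for large $k$, we have

$$\liminf_{k\to\infty}q_{s_k,\tau_k}(u)\ge\liminf_{k\to\infty}\frac{f(\bar x+\tau_ku)-f(\bar x)}{\tau_k}\ge\langle x^*,u\rangle.$$

Any cluster point of $(s_k,q_{s_k,\tau_k})$ thus verifies (4.3).

Now take $S_0$, a zero-dimensional space $Z$, and a surjection $\pi\colon Z\to\Sigma$ from Lemma 6.2. Write $\pi(\zeta)=(\kappa(\zeta),\psi_\zeta)$. By (4.2), the fiber $\kappa^{-1}(t)$ is a singleton for $t\in R\setminus S_0$. If $d<\infty$, it has at most $d+1$ points for every $t\in R$.

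By (4.3), Theorem 3.2 applies and gives $\tilde\mu\in P(Z)$ and $\tilde\xi$. Inequality (3.3) says that

$$x^*-\int\tilde\xi\,d\tilde\mu\in N(\bar x;\Omega).$$

Let $\zeta$ be such that $\tilde\xi(\zeta)$ is a critical slope of $\psi_\zeta$, and put $t:=\kappa(\zeta)$. The function $\psi_\zeta$ is a limit of quotients $q_{s_i,\tau_{k_i}}$ with $s_i\to t$ and $k_i\to\infty$. Lemma 6.1 with $g_i=f_{s_i}$ gives $\tilde\xi(\zeta)\in\bar\partial^{[T]}f_t(\bar x)$. If $t\in R$, then (4.2) allows us to take $g_i=f_t$ for all $i$, and the lemma gives $\tilde\xi(\zeta)\in\partial f_t(\bar x)$.

Finally, let $\mu$ be the image of $\tilde\mu$ under $\kappa$. Disintegrate $\tilde\mu$ and put $\xi(t):=\int\tilde\xi\,d\tilde\mu_t$. Then (4.1) holds. For $\mu$-a.e. $t$, the measure $\tilde\mu_t$ is carried by points of $\kappa^{-1}(t)$ at which $\tilde\xi$ is a critical slope. Assertion (a), and assertion (b) for $d=\infty$, follow because the sets in them are convex and weak* closed. The bounds on the fibers give (b) for finite $d$, and (c). $\triangle$

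The measure $\mu$ may charge $S_0$, as the example in Section 1 shows. Assertion (c) applies in particular to the part of $\mu$ that is absolutely continuous with respect to $\nu$.

**Corollary 4.2 (special index sets and spaces).** *In Theorem* 4.1*, let $\Omega=X$, and let all active indices be equicontinuity indices.*

**(i)** *If $T(\bar x)$ is totally disconnected, in particular if it is countable, then*

$$\widehat\partial f(\bar x)\subset\bigcup_{\mu\in P(T(\bar x))}\int\partial f_t(\bar x)\,d\mu(t).$$

**(ii)** *If $T\subset\mathbb R$, then $\mu$ and $\xi$ can be chosen so that $\xi(t)\in\mathrm{co}_2\,\partial f_t(\bar x)$ at the atoms of $\mu$, and $\xi(t)\in\partial f_t(\bar x)$ at $\mu$-almost all other points.*

**(iii)** *If $X=\mathbb R^n$, then* (1.5) *holds with measures supported on at most $n+1$ points.*

**Proof.** Assertion (i) is the case $d=0$. Assertion (ii) holds because $d\le1$ and $S_0$ is countable. For (iii), the mean of a bounded $\mathbb R^n$-valued function lies in the convex hull of its values on any set of full measure, so Carathéodory's theorem applies. $\triangle$

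The next theorem shows that the number of subgradients is optimal for each individual index set.

**Theorem 4.3 (characterization of covering dimension).** *For a nonempty compact metrizable space $T$ and an integer $k\ge1$, the following are equivalent.*

**(i)** $\dim T\le k-1$.

**(ii)** *Whenever $X$ is a separable Asplund space,* (H) *holds, and all active indices are equicontinuity indices, we have*

$$\widehat\partial f(\bar x)\subset\bigcup_{\mu\in P(T(\bar x))}\int\mathrm{co}_k\,\partial f_t(\bar x)\,d\mu(t).\tag{4.4}$$

**(iii)** *The right-hand side of* (4.4) *contains zero whenever $X$ is a separable Hilbert space, $f$ attains its minimum at $\bar x=0$, and the functions $f_t$ are uniformly Lipschitzian, positively homogeneous, piecewise linear and continuous in $t$.*

**Proof.** Theorem 4.1 gives (i)$\Rightarrow$(ii), since $\dim T(\bar x)\le\dim T$. For the data in (iii) we have $q_{t,\tau}=f_t$, so all indices are equicontinuity indices. Hence (ii)$\Rightarrow$(iii).

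Suppose now that $\dim T\ge k$. We construct data violating (iii). By (D3), there are a nonempty closed set $A\subset T$ and a continuous map $g$ from $A$ into the unit sphere of $\mathbb R^k$ with no sphere-valued extension. Extend it continuously to $g\colon T\to\mathbb R^k$, and put $\chi(t):=\mathrm{dist}(t,A)$. Then

$$\chi\phi+g\ \text{ has a zero for every }\phi\in C(T;\mathbb R^k),\tag{4.5}$$

since otherwise its normalization would be a sphere-valued extension.

Let $(\phi_j)$ be dense in the unit ball of $C(T;\mathbb R^k)$. The operator $Jy:=\sum_j2^{-j}y_j\phi_j$ from $\ell^2$ into $C(T;\mathbb R^k)$ is bounded and has dense range. Let $a_0,\dots,a_k$ be unit vectors forming a regular simplex centered at the origin of $\mathbb R^k$, and put $h(w):=\min_i\langle a_i,w\rangle$. Then

$$-\|w\|\le h(w)<0\ \text{ for }w\ne0,\qquad 0\notin\mathrm{co}_k\{a_0,\dots,a_k\}.$$

On $X:=\ell^2\times\mathbb R$ define

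$$f_t(y,\rho):=h\big(\chi(t)(Jy)(t)+\rho g(t)\big)+2\max\{-\rho,0\}.$$

If $\rho>0$, then (4.5) gives an index with $f_t(y,\rho)=0$. If $\rho\le0$, then $f_t(y,\rho)\ge|\rho|$ for $t\in A$. Thus $f\ge0=f(0)$, and the data are as in (iii).

Suppose that $0=\int\xi\,d\mu$ with $\mu\in P(T)$ and $\xi(t)\in\mathrm{co}_k\,\partial f_t(0)$ almost everywhere. The function $f_t$ is the minimum of $k+1$ convex functions, one for each $a_i$. Every regular subgradient of $f_t$ is a subgradient of one of them. It follows that, for $\mu$-a.e. $t$,

$$\langle\xi(t),(y,0)\rangle=\langle c(t),(Jy)(t)\rangle\ \text{ for all }y\in\ell^2,\quad\text{where }c(t)\in\chi(t)\,\mathrm{co}_k\{a_0,\dots,a_k\}.$$

Approximating constant functions by functions $Jy$ shows that $c$ is measurable. The vector measure $c\,d\mu$ annihilates the dense range of $J$, so $c=0$ almost everywhere. Since $c(t)\ne0$ outside $A$, the measure $\mu$ is carried by $A$.

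For $t\in A$, the function $f_t$ depends only on $\rho$. Its slope is $h(g(t))<0$ for $\rho>0$, and $-2-h(-g(t))<0$ for $\rho<0$. Hence the last component of $\xi(t)$ is negative almost everywhere, which contradicts $\int\xi\,d\mu=0$. $\triangle$

The space in this construction is infinite-dimensional. We do not know whether $d+1$ can be lowered when $\dim X<\infty$.

The restriction to equicontinuity indices cannot be dropped from Theorem 4.1. Nor can it be replaced by the equicontinuous subdifferentiability of [10, Definition 3.4].

**Example 4.4 (failure without equicontinuity of the quotients).** Let $T\subset[1,2]$ be a Cantor set of positive length, with normalized Lebesgue measure $\nu$. Let $X:=W^{1,2}([1,2];\mathbb R^2)$ and $\bar x:=0$. Put $f_t(0):=0$, and for small $x\ne0$ put

$$f_t(x):=x_1(t)\cos\big(t\omega(x)\big)+x_2(t)\sin\big(t\omega(x)\big),\qquad\omega(x):=\log\log\frac1{\|x\|}.$$

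Since $\|x\|\,\|\nabla\omega(x)\|\to0$ as $x\to0$, the contribution of $\nabla\omega$ to $\nabla f_t(x)$ tends to zero uniformly in $t$. Also $\widehat\partial f_t(0)=\emptyset$, because the lower directional derivatives along the constant functions $\pm(1,0)$ both equal $-1$. Hence (H) holds, and

$$\partial f_t(0)=\{u\mapsto\langle a,u(t)\rangle\mid a\in\mathbb R^2,\ \|a\|=1\}.$$

The distance from $\nabla f_t(x)$ to this set tends to zero uniformly in $t$, so the family is equicontinuously subdifferentiable.

The unit ball of $X$ is relatively compact in $L^2$. The Riemann-Lebesgue lemma therefore gives

$$f(x)\ge\int f_t(x)\,d\nu(t)=o(\|x\|),$$

so $0\in\widehat\partial f(0)$. However, $\int\langle a(t),u(t)\rangle\,d\mu=0$ for all $u\in X$ forces $a=0$ $\mu$-almost everywhere. Thus (1.5), in which $d=0$, fails.

**Remark 4.5 (index sets without topology).** Let $T$ be an arbitrary set, let the $f_t$ have rank $L$ on $X$, and let $f(\bar x)<\infty$. The pointwise closure of $\{f_t\mid f_t(\bar x)\ge f(\bar x)-1\}$ is compact and metrizable. Indexed by itself, it satisfies (H) and has supremum $f$ near $\bar x$, so Theorem 4.1 applies to it. If the $f_t$ are directionally differentiable at $\bar x$ uniformly in $t$, this property passes to the closure, and all its indices are equicontinuity indices. Formula (1.5) then holds with the active limit functions in place of the original data.

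## 5 Exact Optimality Conditions for SIP and Infinite Programs

We return to problem (1.1). We assume that $f(\bar x)=0$, since otherwise the inequality constraints play no role near a feasible point $\bar x$.

**Theorem 5.1 (Fritz John conditions with limiting subgradients).** *Let $\bar x$ be a local minimizer of* (1.1) *with $f(\bar x)=0$. Suppose that $X$ is a separable Asplund space, $\Omega$ is convex, $\varphi$ is Lipschitzian around $\bar x$, and* (H) *holds. Let $d:=\dim T(\bar x)$, and let $\nu$ be a finite Borel measure on $T(\bar x)$.*

*Then there are $\lambda_0\ge0$, a nonnegative Borel measure $\mu$ on $T(\bar x)$, a bounded Borel map $\xi$, and a $\nu$-null set $S_0$ such that assertions* (a)–(c) *of Theorem* 4.1 *hold $\mu$-almost everywhere and*

$$0\in\lambda_0\,\partial\varphi(\bar x)+\int\xi(t)\,d\mu(t)+N(\bar x;\Omega),\qquad\lambda_0+\mu(T(\bar x))=1.\tag{5.1}$$

*If $T\subset\mathbb R$, then $S_0$ can be taken countable.*

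**Proof.** Add to $T$ an isolated point $t_0$, and put $f_{t_0}:=\varphi-\varphi(\bar x)$. The enlarged family satisfies (H), and its supremum has a local minimum over $\Omega$ at $\bar x$. Its active set $T(\bar x)\cup\{t_0\}$ has dimension $d$, and it embeds in $\mathbb R$ if $T$ does.

Extend $\nu$ by a unit mass at $t_0$, and apply Theorem 4.1 with $x^*=0$. Then $t_0\notin S_0$, and $t_0$ is an equicontinuity index by Proposition 2.2(i). Let $\lambda_0$ be the mass of the resulting measure at $t_0$, and let $\mu$ be its restriction to $T(\bar x)$. If $\lambda_0>0$, assertion (c) gives $\xi(t_0)\in\partial\varphi(\bar x)$. In either case (5.1) follows. $\triangle$

**Corollary 5.2 (KKT conditions with no closedness assumption).** *In Theorem* 5.1*, let all active indices be equicontinuity indices. Suppose that some $u\in\Omega-\bar x$ satisfies*

$$f_t^\circ(\bar x;u)<0\quad\text{for all }t\in T(\bar x).\tag{5.2}$$

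*Then $\lambda_0>0$. If in addition $T(\bar x)$ is totally disconnected, there is a finite nonnegative measure $\mu$ on $T(\bar x)$ with*

$$0\in\partial\varphi(\bar x)+\int\partial f_t(\bar x)\,d\mu(t)+N(\bar x;\Omega).$$

**Proof.** By (b), $\xi(t)\in\bar\partial f_t(\bar x)$, so $\langle\xi(t),u\rangle<0$ almost everywhere. If $\lambda_0=0$, then $\mu$ is a probability measure and (5.1) gives $\langle\int\xi\,d\mu,u\rangle\ge0$, a contradiction. For the last assertion, divide (5.1) by $\lambda_0$ and use $d=0$. $\triangle$

For $\Omega=X$, condition (5.2) follows from the Generalized PMFCQ of [10, Definition 5.3]. Our last example shows that Theorem 5.1 can detect nonoptimality even when exact knowledge of $\partial f(\bar x)$ does not.

**Example 5.3 (comparison with the limiting subdifferential of the supremum).** Let $T$ be $[0,1]$ or the Cantor set, and let $\nu\in P(T)$. On $X=\Omega:=W^{1,2}([0,1];\mathbb R^2)$ consider the problem

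$$\text{minimize }\ \varphi(x):=-\int x_2\,d\nu\quad\text{subject to }\ f_t(x):=x_2(t)-|x_1(t)|\le0,\ \ t\in T.$$

The point $\bar x=0$ is not a local minimizer, as the constant functions $(\varepsilon,\varepsilon)$ show. All indices are active equicontinuity indices.

We first verify that

$$0\in\nabla\varphi(0)+\partial f(0).\tag{5.3}$$

Take finitely supported probability measures $\sum_j\lambda_j\delta_{t_j}$ on $T$, depending on $m$ and converging weakly to $\nu$. Choose $t_j'\in T$ within $1/m$ of $t_j$ so that all the points are distinct. Choose $x_1$ of norm at most $1/m$, positive at the points $t_j$ and negative at the points $t_j'$. Put $x:=(x_1,|x_1|)$.

All indices are active at $x$, and the functions $f_{t_j}$ and $f_{t_j'}$ are linear near $x$. Hence $\widehat\partial f(x)$ contains the functional

$$u\mapsto\frac12\sum_j\lambda_j\big[u_2(t_j)-u_1(t_j)+u_2(t_j')+u_1(t_j')\big].$$

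As $m\to\infty$, these functionals converge weak* to $-\nabla\varphi(0)$, which proves (5.3). So the origin satisfies every condition obtained by inserting an upper estimate of $\partial f(0)$ into (5.3).

On the other hand, (5.1) requires that

$$\int\big(u_2+\sigma u_1\big)\,d\mu=\lambda_0\int u_2\,d\nu\quad\text{for all }u\in X,$$

where $\sigma$ is a bounded Borel function with $\sigma(t)=\pm1$ for $\mu$-a.e. $t\notin S_0$. This forces $\lambda_0=1/2$, $\mu=\nu/2$ and $\sigma=0$ almost everywhere. That is impossible, since $\nu(S_0)=0$. Thus Theorem 5.1 rejects the origin. For the Cantor set, the same computation shows that $\widehat\partial f(\bar x)$ cannot be replaced by $\partial f(\bar x)$ in (1.5).

## 6 Two Technical Lemmas

The first lemma combines the argument of the decrease principle [2] with the restriction to finite-dimensional subspaces used by Ioffe [6].

**Lemma 6.1 (critical slopes are limits of regular subgradients).** *Let $g_i$ be functions of Lipschitz rank $L$ on $X$, and let $\tau_i\downarrow0$. Suppose that the quotients*

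$$q_i(u):=\frac{g_i(\bar x+\tau_iu)-g_i(\bar x)}{\tau_i}$$

*converge to $\psi$ in $\mathcal L$. Then every critical slope $v$ of $\psi$ is the weak\* limit of a sequence $x_n^*\in\widehat\partial g_{i_n}(x_n)$ with $i_n\to\infty$ and $x_n\to\bar x$.*

**Proof.** Fix $n$. Since $\psi$ does not descend for $(v,n)$, there are $u\in X$ and $r>0$ with

$$\psi(u+rw)>\psi(u)+r\Big(\langle v,w\rangle-\frac1n\Big)\quad\text{for all }w\in B_n.$$

Since $B_n$ is compact, the same inequality holds for $q_i$ when $i$ is large. Choose such an $i=i_n\ge n$ with $\tau_i(\|u\|+r)\le1/n$. The function

$$y\mapsto q_i(u+y)-\langle v,y\rangle+\frac1n\|y\|,\qquad y\in F_n,$$

is larger on the sphere $\|y\|=r$ than at the origin. It therefore has a local minimum on $F_n$ at a point with $\|y\|<r$.

Apply the fuzzy sum rule to $q_i(u+\cdot)$ and the convex function $-\langle v,\cdot\rangle+\|\cdot\|/n+\delta(\cdot;F_n)$. It gives $u'\in u+r\mathbb B$ and $x_n^*\in\widehat\partial q_i(u')$ with

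$$|\langle x_n^*-v,w\rangle|\le\frac2n\quad\text{for all }w\in B_n.$$

Put $x_n:=\bar x+\tau_iu'$. Then $x_n^*\in\widehat\partial g_i(x_n)$ and $\|x_n-\bar x\|\le1/n$. Since $\|x_n^*\|\le L$ and the subspaces $F_n$ have dense union, $x_n^*$ converges weak* to $v$. $\triangle$

A classical theorem of Hurewicz represents a $d$-dimensional compact metric space as an at most $(d+1)$-to-one image of a zero-dimensional one. We need a version that also respects a measure and a given map.

**Lemma 6.2 (zero-dimensional covers with small fibers).** *Let $S$ be a nonempty compact metrizable space, let $d:=\dim S$, and let $\nu$ be a finite Borel measure on $S$. There is a $\nu$-null Borel set $S_0\subset S$, countable if $S$ embeds in $\mathbb R$, with the following property.*

*For every continuous map $p$ of a compact metrizable space $\Sigma$ onto $S$, there are a zero-dimensional compact metrizable space $Z$ and a continuous surjection $\pi\colon Z\to\Sigma$ such that, whenever $p^{-1}(t)$ is a singleton:*

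**(i)** *the set $(p\circ\pi)^{-1}(t)$ has at most $d+1$ points if $d<\infty$;*

**(ii)** *this set is a singleton if $t\notin S_0$.*

**Proof.** We first construct a map $\pi_0\colon Z_0\to S$ with these properties when $p$ is the identity. Conditions involving $d$ are omitted if $d=\infty$.

Put $\mathcal U_0:=\{S\}$. We construct finite covers $\mathcal U_n$ of $S$ by nonempty open sets such that:

- each member of $\mathcal U_n$ has diameter at most $2^{-n}$, and its closure lies in a designated member of $\mathcal U_{n-1}$, called its parent;
- no point lies in more than $d+1$ members;
- the set $D_n$ of points lying in at least two members satisfies $\nu(D_n)\le2^{-n}$.

Given $\mathcal U_{n-1}$, Lebesgue's covering lemma and the definition of dimension provide an open cover $V_1,\dots,V_m$ with the first two properties. By inner regularity, there are disjoint compact sets $C_i\subset V_i$ with $\nu(S\setminus\bigcup_iC_i)\le2^{-n}$. The nonempty sets among $V_i\setminus\bigcup_{j\ne i}C_j$ form a cover with all three properties.

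Let $Z_0$ be the set of sequences $(U_n)$ with $U_n\in\mathcal U_n$ in which each term is the parent of the next. It is a closed subset of a product of finite discrete spaces. Let $\pi_0$ send such a sequence to the unique point of $\bigcap_nU_n$. This map is continuous. It is onto by König's lemma, applied to the tree of members containing a given point.

Two sequences that differ at one level differ at all later levels. Hence every fiber of $\pi_0$ has at most $d+1$ points. A point with two preimages lies in the set $S_0:=\bigcup_m\bigcap_{n\ge m}D_n$, which is $\nu$-null.

If $S\subset\mathbb R$, we use a different construction. For $d=0$, take the identity map and $S_0:=\emptyset$. For $d=1$, choose an interval containing $S$ none of whose dyadic subdivision points is an atom of $\nu$. This is possible because only countably many translations are excluded. Let $\pi_0$ be the binary expansion map of this interval, restricted to the preimage of $S$. Its fibers have at most two points, and they are singletons outside the countable null set $S_0$ of subdivision points in $S$.

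Now let $p$ be arbitrary. Define the compact set

$$Y:=\{(\zeta,\sigma)\in Z_0\times\Sigma\mid\pi_0(\zeta)=p(\sigma)\},$$

and let $Y_1$ consist of those pairs for which $p^{-1}(p(\sigma))=\{\sigma\}$. The projection $Y_1\to Z_0$ is injective, and its inverse is continuous on the image because $\Sigma$ is compact. Hence $Y_1$ is empty or zero-dimensional. By (D2), $Y$ has a base $(W_i)_{i\in\mathbb N}$ whose boundaries miss $Y_1$. Put

$$Z:=\big\{(y,\epsilon)\in Y\times\{0,1\}^{\mathbb N}\ \big|\ \text{for all }i,\ \ y\in\mathrm{cl}\,W_i\text{ if }\epsilon_i=1,\ \text{ and }\ y\notin W_i\text{ if }\epsilon_i=0\big\}.$$

This compact set projects onto $Y$, with singleton fibers over $Y_1$. If $y\ne y'$, then some $W_i$ contains $y$ while its closure misses $y'$. So the projection $Z\to\{0,1\}^{\mathbb N}$ is injective, and $Z$ is zero-dimensional.

The map $\pi((\zeta,\sigma),\epsilon):=\sigma$ is continuous and onto $\Sigma$. When $p^{-1}(t)$ is a singleton, $(p\circ\pi)^{-1}(t)$ is in bijection with $\pi_0^{-1}(t)$. This proves (i) and (ii). $\triangle$
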